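# A SHORT PROOF OF THE SUPERLINEAR CONVERGENCE CRITERION FOR A REDUCED QUASI-NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gilbert characterized the one-step q-superlinear convergence of a reduced quasi-Newton method for equality constrained optimization. We give a short, self-contained proof of his theorem, based on one exact recursion for the error. As in the original, the iterates are supposed to converge to a solution at which the constraint Jacobian is surjective and the second order sufficient condition holds, and the updated matrices need only be nonsingular. Less smoothness is required: the data are of class $C^2$, and the right inverse and null space basis used by the method are continuous at the solution.

**Abbreviated title:** A criterion for superlinear convergence.

**Key words:** Equality Constraints, Reduced Hessian, Quasi-Newton Method, Dennis–Moré Condition, Superlinear Convergence.

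**Subject classification AMS(MOS):** 65K05, 90C30, 90C53.

## 1. Introduction

Let $f:\omega\to\mathbb R$ and $c:\omega\to\mathbb R^m$ be given on an open convex subset $\omega$ of $\mathbb R^n$, with $m<n$, and consider the problem

$$\min\ \{f(x): x\in\omega,\ c(x)=0\}. \tag{1.1}$$

We write $A(x)$ for the Jacobian matrix of $c$ and $l(x,\lambda):=f(x)+\lambda^Tc(x)$ for the Lagrangian. A pair $(x_*,\lambda_*)$ in $\omega\times\mathbb R^m$ is fixed throughout, and we set $A_*:=A(x_*)$ and $L_*:=\nabla^2_{xx}l(x_*,\lambda_*)$. We shall work under

**assumption A:**
- $f$ and $c$ are of class $C^2$ on $\omega$,
- $A(x)$ is surjective for every $x$ in $\omega$,
- $c(x_*)=0$ and $\nabla_x l(x_*,\lambda_*)=0$,
- $L_*$ is positive definite on the null space $N(A_*)$.

Dennis and Moré (1974) showed that superlinear convergence of a quasi-Newton method depends only on the accuracy of its matrices along the steps taken. For problem (1.1), the corresponding result on successive quadratic programming is due to Boggs, Tolle and Wang (1982), and Stoer and Tapia (1987) gave a short derivation of it. These results do not directly cover *reduced* methods, which approximate only the restriction of $L_*$ to $N(A_*)$, by matrices $G_k$ of order $n-m$.

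The reduced method of Coleman and Conn (1982, 1984) alternates restoration steps and tangent steps. The points $y_k$ reached by the restoration steps need not converge q-superlinearly in one step (Byrd (1985), Yuan (1985)). The points $x_k$ reached by the tangent steps behave better: Byrd, in a report of 1984 published as Byrd (1990), and independently Gilbert, showed that they do so converge for suitable $G_k$. Gilbert (1987, theorem 5.1; journal version 1989) then gave two necessary and sufficient conditions for this rate. His theorem allows general right inverses and null space bases, and assumes no bound on $(G_k)$ or $(G_k^{-1})$. For later accounts of reduced methods, see Byrd and Nocedal (1991), Kupfer (1996) and Bonnans, Gilbert, Lemaréchal and Sagastizábal (2006).

Our purpose is to simplify the proof of Gilbert's theorem. We know of no earlier proof of the full equivalence that is simpler than his, and our comparison is with the text of 1987. That proof estimates two components of the new error separately. Since $(G_k^{-1})$ may be unbounded, it must also bound the tangent step under each of the three equivalent statements. It then estimates the next restoration step and expands the reduced gradient between consecutive iterates. We shall need none of these steps. Once the tangent step is written in terms of the Dennis–Moré residual, the error obeys a linear recursion whose coefficient matrices converge, and the theorem can be read from their limits.

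The tools are classical. Regarding a quasi-Newton step as a Newton step with a residual is the point of view of Dembo, Eisenstat and Steihaug (1982), and the mean value matrices we use can be found in Ortega and Rheinboldt (1970). What we contribute is the way they are combined here. No result from the literature is used in the proofs.

The method is recalled in *Section 2* and the theorem is proved in *Section 3*. In *Section 4*, under an additional Lipschitz hypothesis, the same formulas give Gilbert's result on local linear convergence.

Norms are Euclidean, with the induced norms for matrices. For $\alpha_k\ge0$, the notation $v_k=o(\alpha_k)$ means that $\|v_k\|\le\eta_k\alpha_k$ for large $k$, with $\eta_k\to0$. A sequence $(x_k)$ with limit $x_*$ converges *q-superlinearly* if $x_{k+1}-x_*=o(\|x_k-x_*\|)$.

## 2. The reduced quasi-Newton method

We use the coordinates of Gabay (1982). For each $x$ in $\omega$, choose a right inverse $A(x)^-$ of $A(x)$ and an $n\times(n-m)$ matrix $Z(x)^-$ whose columns are a basis of $N(A(x))$. The transpose of $Z(x)^-$ is written $Z(x)^{-T}$, and a subscript $*$ indicates a value at $x_*$. These choices are subject only to

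**assumption B:** the maps $x\mapsto A(x)^-$ and $x\mapsto Z(x)^-$ are continuous at $x_*$.

Assumptions A and B follow from those of Gilbert (1987), who takes $f$ and $c$ of class $C^3$ and these two maps of class $C^2$, with bounded derivatives.

Since $A(x)[A(x)^-\ \ Z(x)^-]=[I\ \ 0]$ and $Z(x)^-$ is injective, the square matrix $[A(x)^-\ \ Z(x)^-]$ is nonsingular, and the first $m$ rows of its inverse form $A(x)$. Calling $Z(x)$ the block of the remaining rows, we have

$$Z(x)Z(x)^-=I,\qquad A(x)^-A(x)+Z(x)^-Z(x)=I. \tag{2.1}$$

The *reduced gradient* and the *reduced Hessian* are

$$g(x):=Z(x)^{-T}\nabla f(x),\qquad G_*:=Z_*^{-T}L_*Z_*^-.$$

By assumption A, $G_*$ is nonsingular. Given a point $y_0$ and nonsingular matrices $G_k$ of order $n-m$, the method starts with (2.3) for $k=0$ and then repeats

$$y_k=x_k-A(y_{k-1})^-c(x_k), \tag{2.2}$$

$$x_{k+1}=y_k+t_k,\qquad t_k:=-Z(y_k)^-G_k^{-1}g(y_k). \tag{2.3}$$

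Both $c$ and $g$ can be written as a matrix times $x-x_*$. Set

$$\hat A(x):=\int_0^1A(x_*+s(x-x_*))\,ds,\qquad \hat L(x):=\int_0^1\nabla^2_{xx}l(x_*+s(x-x_*),\lambda_*)\,ds.$$

These matrices tend to $A_*$ and $L_*$ as $x\to x_*$. Because $A(x)Z(x)^-=0$, we have $g(x)=Z(x)^{-T}\nabla_xl(x,\lambda_*)$, a familiar observation (see Nocedal and Overton (1985)). As $c$ and $\nabla_xl(\cdot,\lambda_*)$ vanish at $x_*$, integration along the segment from $x_*$ to $x$ gives

$$c(x)=\hat A(x)(x-x_*),\qquad g(x)=Z(x)^{-T}\hat L(x)(x-x_*). \tag{2.4}$$

## 3. Conditions for q-superlinear convergence

We can now state and prove theorem 5.1 of Gilbert (1987).

**Theorem 3.1.** *Let assumptions A and B hold and let $(G_k)$ be any sequence of nonsingular matrices of order $n-m$. If the sequences $(x_k)$ and $(y_k)$ given by (2.2)–(2.3) lie in $\omega$ and converge to $x_*$, then the three conditions below are equivalent:*

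*(i) $x_{k+1}-x_*=o(\|x_k-x_*\|)$,*

*(ii) $g(y_{k+1})=o(\|x_k-x_*\|)$,*

*(iii) $\delta_k:=(G_k-G_*)Z(y_k)t_k=o(\|x_k-x_*\|)$.*

**Proof.** For $k\ge1$, set

$$P_k:=I-A(y_{k-1})^-\hat A(x_k),\qquad Q_k:=Z(y_k)^{-T}\hat L(y_k)P_k,\qquad K_k:=Z(y_k)^-G_*^{-1}.$$

By (2.2) and (2.4),

$$y_k-x_*=P_k(x_k-x_*),\qquad g(y_k)=Q_k(x_k-x_*). \tag{3.1}$$

The convergence of the iterates, assumption B and (2.1) give $P_k\to I-A_*^-A_*=Z_*^-Z_*$, then $Q_k\to G_*Z_*$, and $K_k\to Z_*^-G_*^{-1}$. Therefore

$$P_k-K_kQ_k\to0,\qquad Q_{k+1}K_k\to I. \tag{3.2}$$

Since $Z(y_k)t_k=-G_k^{-1}g(y_k)$, we have $g(y_k)+\delta_k=G_*G_k^{-1}g(y_k)$, so that $t_k=-K_k(g(y_k)+\delta_k)$. Adding this to $y_k-x_*$ and using (3.1) and (3.2), we obtain

$$x_{k+1}-x_*=(P_k-K_kQ_k)(x_k-x_*)-K_k\delta_k=-K_k\delta_k+o(\|x_k-x_*\|). \tag{3.3}$$

Multiplication by the bounded matrices $Q_{k+1}$ yields

$$g(y_{k+1})=Q_{k+1}(x_{k+1}-x_*)=-Q_{k+1}K_k\delta_k+o(\|x_k-x_*\|). \tag{3.4}$$

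Now (iii) implies (i) by (3.3), since $(K_k)$ is bounded. Next, (i) implies (ii) by the first equality in (3.4). Finally, (ii) implies (iii) by the second equality in (3.4), since $Q_{k+1}K_k\to I$ gives $\|\delta_k\|\le2\|Q_{k+1}K_k\delta_k\|$ for large $k$. $\square$

The limits of $P_k$ and $Q_k$ are matrix forms of two first order estimates of Gilbert, and the cancellation $P_k-K_kQ_k\to0$ corresponds to his proposition 2.2 on the idealized method. The saving comes from (3.3). This formula holds whether or not any of (i)–(iii) does, and its remainder is controlled by $\|x_k-x_*\|$ however large $t_k$ may be in comparison. The matrix $G_k$ appears in it only through $\delta_k$, which explains why no bound on $(G_k)$ or $(G_k^{-1})$ is needed.

Formula (3.3) also measures the rate when it is not superlinear. If $x_k\ne x_*$ for all $k$, then

$$\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}-\frac{\|K_k\delta_k\|}{\|x_k-x_*\|}\longrightarrow0 .$$

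Note also that the positive definiteness in assumption A served only to make $G_*$ nonsingular.

## 4. Local linear convergence

Theorem 3.1 takes the convergence of the iterates as a hypothesis. A sufficient condition for it is given in theorem 4.3 of Gilbert (1987), which also follows quickly from (2.4). The extra regularity required below holds under his assumptions.

**Proposition 4.1.** *Let assumptions A and B hold, and suppose that the second derivatives of $f$ and $c$ and the maps $x\mapsto A(x)^-$ and $x\mapsto Z(x)^-$ are Lipschitz continuous near $x_*$. Then there is a constant $C>0$ with the following property. If $0<\kappa<1$, $\|y_0-x_*\|\le C\kappa$ and $\|G_k-G_*\|\le C\kappa$ for all $k\ge0$, then (2.2)–(2.3) defines sequences $(x_k)$ and $(y_k)$ in $\omega$ that converge to $x_*$, and*

$$\|x_{k+1}-x_*\|\le\kappa\|x_k-x_*\|\quad\text{for all }k\ge1.$$

**Proof.** For $w=(z,x,G)$ near $w_*:=(x_*,x_*,G_*)$, set

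$$P(w):=I-A(z)^-\hat A(x),\qquad y(w):=x_*+P(w)(x-x_*),$$

$$T(z,G):=I-Z(z)^-G^{-1}Z(z)^{-T}\hat L(z),\qquad M(w):=T(y(w),G)P(w).$$

With $w_k:=(y_{k-1},x_k,G_k)$, (2.4) turns the method into

$$x_1-x_*=T(y_0,G_0)(y_0-x_*),\qquad y_k=y(w_k),\qquad x_{k+1}-x_*=M(w_k)(x_k-x_*).$$

These maps are Lipschitz continuous near $w_*$, and

$$M(w_*)=Z_*^-Z_*-Z_*^-G_*^{-1}G_*Z_*=0.$$

Let $d(w):=\max(\|z-x_*\|,\|x-x_*\|,\|G-G_*\|)$. We can thus find $\eta>0$ and $\gamma\ge1$ such that, whenever $d(w)\le\eta$, the points $z$, $x$ and $y(w)$ are in $\omega$, $G$ is nonsingular, and

$$\|P(w)\|\le\gamma,\qquad\|T(z,G)\|\le\gamma,\qquad\|M(w)\|\le\gamma\,d(w).$$

Take $C:=\gamma^{-2}\min(\eta,1/\gamma)$. The bound on $T$ shows that the inequalities

$$\|x_k-x_*\|\le\gamma C\kappa,\qquad\|y_{k-1}-x_*\|\le\gamma^2C\kappa \tag{4.1}$$

hold for $k=1$. If they hold for some $k$, then $d(w_k)\le\gamma^2C\kappa\le\min(\eta,\kappa/\gamma)$. Hence $y_k$ and $x_{k+1}$ are well defined, with

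$$\|y_k-x_*\|\le\gamma\|x_k-x_*\|,\qquad\|x_{k+1}-x_*\|\le\kappa\|x_k-x_*\|.$$

This gives (4.1) for $k+1$, and the result follows by induction. $\square$

## 5. Conclusion

For iterates converging to a point that satisfies assumptions A and B, Gilbert's criterion reduces to the recursion (3.3) and the two limits (3.2). The first limit says that a restoration step followed by a tangent step with the exact reduced Hessian removes the error to first order. The second says that the residual $\delta_k$ can be recovered from the next reduced gradient.

We have not considered the update of the matrices $G_k$ or the globalization of the method by an arc search. For the latter, whose analysis does not rely on the proof of the criterion, we refer to Section 6 of Gilbert (1987).
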